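\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\def\XX{{\mathbb X}}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\FF{{\mathcal F}}
\def\ls{\lesssim}
\def\gs{\gtrsim}
\def\HS{{\rm HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Op}{Op}

\begin{document}

\title{Transplantation from one manifold to another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A transplantation theorem allows one to move the coefficients of a function from one orthogonal expansion to another while keeping control of the $L^p$ norm. Many such theorems hold for eigenfunction expansions in one variable. In this paper we examine the problem for Laplace eigenfunctions on closed Riemannian manifolds, and show that it is rigid. Suppose that two manifolds of equal volume admit a transplantation inequality for a single $p\ne2$. If one of them is real analytic, then they have a common finite Riemannian covering. If one of them carries a generic smooth metric, then they are isometric. For arbitrary smooth metrics, the same curvature jets occur on both. No relation between the spectra is assumed. In the isospectral case, this gives a converse to the fact that Sunada's intertwining operators are bounded on $L^p$. We also show that transplantation between manifolds with different local geometry loses a definite amount of smoothness.
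\end{abstract}

\section{Introduction}\label{sec:intro}

A classical problem in harmonic analysis concerns two orthonormal systems $\{\phi_{1,k}\}$ and $\{\phi_{2,k}\}$. One expands a function in the second system and uses the coefficients with the first. This operation preserves the $L^2$ norm. The \emph{transplantation problem} asks whether, for a given $p\ne2$,
\begin{equation}\label{eq:transplant}
\Big\|\sum_k a_k\phi_{1,k}\Big\|_p\le c\,\Big\|\sum_k a_k\phi_{2,k}\Big\|_p
\end{equation}
holds for all finite sequences $\{a_k\}$. In one variable the answer is often affirmative. Following the theorem of Guy \cite{guy} for Hankel transforms, such inequalities were proved for Jacobi series \cite{askey,muckenhoupt}, Sturm--Liouville and Fourier--Bessel series \cite{gilbert,cs}, and Laguerre series \cite{kanjin}. The natural counterparts of these systems in higher dimensions are the Laplace eigenfunctions of compact manifolds, listed in the order of their eigenvalues. As far as we know, no general result describes the pairs of manifolds for which \eqref{eq:transplant} can hold.

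The word transplantation has a second meaning in spectral geometry. The isospectral manifolds of Sunada \cite{sunada} have a common finite covering, and their eigenfunctions correspond under a finite linear combination of local isometries \cite{buser,berard92,zelditch}. There is a long-standing interest in the properties of an intertwining operator which force it to have a geometric origin. Zelditch \cite{zelditch} asked whether isospectral manifolds have a common Riemannian covering, and whether a generic metric is determined by its spectrum. He obtained affirmative answers for negatively curved surfaces intertwined by a suitable Fourier integral operator. Without a condition on the operator, the first question has a negative answer \cite{gordon,schueth}. The generic converse of Sunada's theorem due to Pesce \cite{pesce} starts from a given common covering.

In another direction, Arendt, Biegert and ter Elst \cite{abe} proved that an intertwining order isomorphism of $L^p$ spaces comes from an isometry. Arendt and Kennedy \cite{ak} treated disjointness preserving operators on domains. These conditions exclude Sunada's operators, and the problem of narrowing the gap between the two kinds of operators is raised in \cite{aek}. Boundedness on $L^p$ is a property that both kinds share.

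Our starting point is the paper \cite{mo} of Mhaskar and O'Dowd, which builds on \cite{mhaskar} and regards transplantation as the lifting of a function from one data space to another. They encode a lifting by its connection coefficients and study the resulting joint kernel on the product of the two spaces. If a joint distance is given, and the kernel is localized with respect to it, then they can control the smoothness of the lifted function.

The new idea of the present paper is to run this argument backwards. No joint distance is given. Instead, an $L^p$ bound forces the joint kernel to be localized on a very thin subset of the product. Wave propagation shows that this subset consists of graphs of isometries. A second use of the $L^p$ bound shows that one of these graphs closes up. In this way we prove that for real analytic manifolds, \emph{transplantation in the first sense forces the common finite covering which underlies transplantation in the second sense}. In particular, for intertwining operators bounded on some $L^p$, $p\ne2$, we answer the first question of Zelditch for analytic metrics and the second for smooth metrics. We need no restriction on the dimension or the curvature, and no microlocal or order structure of the operator.

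Section~\ref{sec:single} collects facts about a single manifold, and Section~\ref{sec:joint} introduces liftings and their joint kernels. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. The Appendix contains the standard tools that we use.

\section{Manifolds as data spaces}\label{sec:single}

By a \emph{manifold} we mean a smooth, compact, connected Riemannian manifold $(\XX,g)$ without boundary, of dimension $q\ge1$. Only universal coverings may be noncompact. We write $d$ for the distance, $\mu$ for the volume measure, $R$ for the curvature tensor, $\Delta\ge0$ for the Laplacian, and $P=\sqrt\Delta$. We choose \emph{any} orthonormal basis $\{\phi_k\}$ of $L^2(\mu)$ with
$$P\phi_k=\lambda_k\phi_k,\qquad 0=\lambda_0\le\lambda_1\le\cdots.$$
Tangent and cotangent vectors are identified by the metric. The unit speed geodesic flow on nonzero vectors is denoted by $G^t$. It preserves the Liouville measure $dx\,d\xi$. For an operator $S$, we write $S(x,y)$ for its kernel, $\|S\|$ for its norm on $L^2$, and $\|S\|_\HS$ for its Hilbert--Schmidt norm.

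As in \cite{mo}, the elements of $\Pi_n=\mathsf{span}\{\phi_k:\lambda_k<n\}$ are called diffusion polynomials, and smoothness is measured by
$$\|f\|_{W_{\gamma,p}}=\|f\|_p+\sup_{n>0}n^\gamma E_n(p,f),\qquad E_n(p,f)=\min_{Q\in\Pi_n}\|f-Q\|_p.$$

\noindent\textbf{The constant convention.} \emph{We write $A\ls B$ if $A\le cB$, where $c$ depends only on the manifolds, the operator under discussion, $p$, and fixed cutoff functions. A further dependence is shown by a subscript. We write $A\sim B$ if $A\ls B\ls A$.}

\medskip
We fix two smooth filters $h,H:\RR\to[0,1]$. The filter $h$ equals $1$ on $[1,2]$ and is supported on $[1/2,3]$. The filter $H$ equals $1$ on $[1/2,3]$ and is supported on $[1/4,4]$. The following localization estimate is proved in \cite{mm,mhaskar}; see also \cite[Section~2]{mo}.

\begin{proposition}\label{prop:loc}
Let $b\in C_c^\infty(0,\infty)$ and $S>q$. Then for $n\ge1$,
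$$|b(P/n)(x,x')|\ls_{b,S}n^q(1+nd(x,x'))^{-S}.$$
Hence, for $1\le p\le\infty$, the operators $b(P/n)$ are uniformly bounded on $L^p$, and $\|b(P/n)(\cdot,x')\|_p\ls_b n^{q(1-1/p)}$.
\end{proposition}

We also need its well known counterpart for waves, whose derivation is recalled in Appendix~\ref{app:wave}.

\begin{proposition}\label{prop:wave}
Let $\tau>0$, with $8\tau$ less than the injectivity radius. Then for $\tau\le t\le2\tau$ and $n\ge1$,
$$\big|\big(e^{itP}H(P/n)\big)(x,x')\big|\ls_\tau n^{(q+1)/2}\big(1+n|t-d(x,x')|\big)^{-2}.$$
\end{proposition}

\begin{definition}
A manifold is \textbf{analytic} if its metric is real analytic in some compatible real analytic atlas. It is \textbf{separated by curvature} if the map
$$\mathcal S=(s,\Delta s,\dots,\Delta^{2q}s):\XX\to\RR^{2q+1}$$
is an embedding, where $s$ is the scalar curvature.
\end{definition}

Locally homogeneous manifolds are analytic, and so are nonsingular real algebraic submanifolds of a Euclidean space. If $q\ge2$, the metrics which are separated by curvature form an open dense set in the $C^\infty$ topology (Appendix~\ref{app:generic}).

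\section{Liftings and joint kernels}\label{sec:joint}

We now consider two manifolds $\XX_1,\XX_2$, and attach the index $m=1,2$ to the objects of Section~\ref{sec:single}. In this section they have the same volume and the same dimension $q\ge2$. Two examples lead to our definition.

\begin{example}\label{ex:transplant}
The \emph{transplantation operator} is the unitary operator defined by $T\phi_{2,k}=\phi_{1,k}$. The operator $P_1T-TP_2$ is diagonal, with entries $\lambda_{1,k}-\lambda_{2,k}$. By the Weyl law \eqref{eq:weyl}, it is always bounded. It is compact if the periodic geodesics have measure zero on both manifolds.
\end{example}

\begin{example}\label{ex:intertwine}
If $T$ is a bounded invertible operator on $L^2$ which intertwines $\Delta_2$ with $\Delta_1$, then $P_1T-TP_2=0$.
\end{example}

\begin{definition}
A \textbf{lifting} is a bounded invertible operator $T:L^2(\mu_2)\to L^2(\mu_1)$. Its \textbf{connection coefficients} are $A_{j,k}=\langle T\phi_{2,k},\phi_{1,j}\rangle$. It has \textbf{bounded} (respectively, \textbf{compact}) \textbf{defect} if $((\lambda_{1,j}-\lambda_{2,k})A_{j,k})$ is the matrix of a bounded (respectively, compact) operator $\mathcal D:L^2(\mu_2)\to L^2(\mu_1)$.
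\end{definition}

We put $T_n=h(P_1/n)Th(P_2/n)$. Its kernel is a band pass version of the joint kernel of \cite{mo}:
\begin{equation}\label{eq:jointkernel}
\Phi_n(x,y)=\sum_{j,k}h\Big(\frac{\lambda_{1,j}}n\Big)h\Big(\frac{\lambda_{2,k}}n\Big)A_{j,k}\,\phi_{1,j}(x)\overline{\phi_{2,k}(y)}.
\end{equation}

\begin{definition}
Let $\Lambda_p(n)$ be the norm of $T_n:L^p(\mu_2)\to L^p(\mu_1)$. The lifting is \textbf{$p$-stable} if $\liminf_{n\to\infty}\Lambda_p(n)<\infty$.
\end{definition}

\begin{remark}\label{rem:stable}
If $\|Tf\|_p\ls\|f\|_p$ for diffusion polynomials $f$, then $T$ is $p$-stable by Proposition~\ref{prop:loc}. Next, let $\gamma,\gamma'>0$. We have
$$\|h(P_2/n)f\|_{W_{\gamma,p}}\ls_\gamma n^\gamma\|f\|_p,\qquad \|h(P_1/n)u\|_p\ls E_{n/2}(p,u).$$
So if $\|Tf\|_{W_{\gamma',p}}\le c\|f\|_{W_{\gamma,p}}$ for diffusion polynomials $f$, then $\Lambda_p(n)=O(n^{\gamma-\gamma'})$. In particular, a lifting which is bounded on one smoothness class $W_{\gamma,p}$ is $p$-stable.
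\end{remark}

We end the section with two ways of comparing the manifolds.

\begin{definition}
Points $x\in\XX_1$ and $y\in\XX_2$ are \textbf{formally isometric} if there is a linear isometry $O:T_y\XX_2\to T_x\XX_1$ which carries $\nabla^kR_2(y)$ to $\nabla^kR_1(x)$ for every $k\ge0$. We call $O$ a formal isometry. The manifolds are \textbf{commensurable} if they have a common finite Riemannian covering.
\end{definition}

Since the orthogonal group is compact, the formally isometric pairs form a closed set.

\section{Rigidity of transplantation}\label{sec:main}

Rescaling a metric multiplies all the $\phi_k$ by one constant, so it does not affect the validity of \eqref{eq:transplant}. Thus the assumption on the volumes in our main theorem is only a normalization.

\begin{theorem}\label{theo:main}
Let $\XX_1,\XX_2$ be manifolds of equal volume, and let $1\le p\le\infty$, $p\ne2$. Suppose that \eqref{eq:transplant} holds for some choice of the eigenbases. Then the dimensions are equal, and the following statements hold.\\
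{\rm(a)} Every point of either manifold is formally isometric to a point of the other.\\
{\rm(b)} If one of the manifolds is analytic, then they are commensurable.\\
{\rm(c)} If one of the manifolds is separated by curvature, then they are isometric.
\end{theorem}

We deduce this from a theorem about general liftings.

\begin{theorem}\label{theo:lifting}
Let $\XX_1,\XX_2$ have the same volume and the same dimension $q\ge2$. Let $T$ be a lifting with bounded defect which is $p$-stable for some $p\in[1,\infty]$, $p\ne2$. Then statements {\rm(a)} and {\rm(c)} of Theorem~\ref{theo:main} hold. If one of the manifolds is analytic, then both are, and their universal coverings are isometric. If, in addition, the defect is compact, then they are commensurable.
\end{theorem}

When the local geometries differ, stability fails by a power of $n$.

\begin{theorem}\label{theo:loss}
Let $\XX_1,\XX_2$ have the same volume and the same dimension $q\ge2$, and suppose that no point of $\XX_1$ is formally isometric to a point of $\XX_2$. Let $T$ be a lifting with bounded defect, and let $p\in[1,\infty]$, $p\ne2$. Then there is $\epsilon>0$ such that $\Lambda_p(n)\ge n^\epsilon$ for all large $n$. In particular, $T$ is not bounded from $W_{\gamma,p}$ to $W_{\gamma',p}$ if $\gamma'>\gamma-\epsilon$.
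\end{theorem}

For two analytic manifolds, the hypothesis of Theorem~\ref{theo:loss} means that the universal coverings are not isometric; see the proof of Lemma~\ref{lem:analytic}.

\begin{corollary}\label{cor:main}
Let $1\le p\le\infty$, $p\ne2$.\\
{\rm(a)} Let $\XX_2$ be analytic and simply connected, or separated by curvature. Then \eqref{eq:transplant} holds for some choice of the eigenbases if and only if $\XX_1$ is isometric to $\XX_2$ up to scaling.\\
{\rm(b)} Let $\XX_1,\XX_2$ be isospectral and not commensurable, and let one of them be analytic. Then every bounded invertible operator on $L^2$ which intertwines their Laplacians is unbounded on $L^p$, and on every $W_{\gamma,p}$.
\end{corollary}

Part (a) follows from Theorem~\ref{theo:main}, since a Riemannian covering between manifolds of equal volume is an isometry. Part (b) follows from Theorem~\ref{theo:lifting}, Example~\ref{ex:intertwine} and Remark~\ref{rem:stable}. It applies, for instance, to the isospectral left invariant metrics on compact Lie groups constructed in \cite{schueth}.

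\begin{example}
In Theorem~\ref{theo:main}(b), commensurability cannot be replaced by isometry. For a Sunada pair $\XX_m=\Gamma_m\backslash\XX$, there is a unitary intertwining operator of the form $Tf=\sum_\sigma c_\sigma\,f\circ\sigma$, where $\sigma$ runs over a finite group of isometries of $\XX$ \cite{berard92,zelditch}. With $\phi_{1,k}=T\phi_{2,k}$, the inequality \eqref{eq:transplant} holds for every $p$. There are nonisometric hyperbolic surfaces of this kind \cite{sunada,buser}.
\end{example}

\begin{example}
In the last statement of Theorem~\ref{theo:lifting}, a bounded defect is not enough. We use a folding construction in the spirit of \cite{cm}. Let $\XX_2=\RR^2/\ZZ^2$, and let $\XX_1$ be the torus with periods $(0,1)$ and $(1,\alpha)$, where $\alpha^2$ is irrational. Comparing squared lengths of periods shows that they are not commensurable.

On $L^2(\RR/\ZZ)$, let $J_1f(v)=f(\alpha-v)$ and $J_2f(v)=f(-v)$. Take a smooth real function $\theta$ on $[0,1]$ which equals $0$ near $0$ and $\pi$ near $1$, and put
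$$Tf(u,\cdot)=e^{i\theta(u)(I-J_1)/2}\,e^{i\theta(u)(I-J_2)/2}f(u,\cdot),\qquad0\le u\le1.$$
Then $Tf(u,v)=f(u,v)$ near $u=0$, and $Tf(u,v)=f(u,v-\alpha)$ near $u=1$. So $T$ is a unitary lifting, and it is a finite sum of compositions with local isometries multiplied by smooth cutoffs. It is therefore bounded on every $L^p$. Its defect is bounded because $P_m$ is a pseudodifferential operator with principal symbol $|\xi|$.
\end{example}

\begin{remark}
We do not know whether Theorem~\ref{theo:main}(b) holds for all smooth metrics. If neither manifold is analytic or separated by curvature, we prove only part (a). Also, outside the cases of Corollary~\ref{cor:main}(a), we do not determine which commensurable pairs satisfy \eqref{eq:transplant}.
\end{remark}

\section{Proofs}\label{sec:proofs}

The adjoint $T^*$ is a lifting in the opposite direction, with defect $-\mathcal D^*$, and $(T^*)_n=T_n^*$. Likewise, \eqref{eq:transplant} implies the same inequality for the conjugate exponent with the manifolds interchanged. Our conclusions are symmetric in the two manifolds, so \emph{we assume from now on that $1\le p<2$.}

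Until the end of the proof of Theorem~\ref{theo:lifting}, $T$ is a lifting with bounded defect between manifolds as in Section~\ref{sec:joint}. Let $r_0$ be half of the smaller injectivity radius. We write $z=(x,y)$ and $z'=(x',y')$ for points of $Z=\XX_1\times\XX_2$, and define
$$K_n=n^{-q/2}\Phi_n,\qquad d\omega_n=|K_n|^2\,d\mu_1\,d\mu_2.$$

\begin{lemma}\label{lem:basic}
{\rm(a)} Both marginals of $\omega_n$ have densities $\ls1$. For $\delta>0$,
\begin{equation}\label{eq:sparse}
\omega_n\big(\{|K_n|<\delta n^{q/2}\}\big)\ls\delta^{2-p}\Lambda_p(n)^p.
\end{equation}
{\rm(b)} For $b\in C_c^\infty(0,\infty)$, we have $\|b(P_1/n)T-Tb(P_2/n)\|\ls_b1/n$.\\
{\rm(c)} We have $\|e^{itP_1}T_ne^{-itP_2}-T_n\|_\HS\ls|t|n^{q/2}$. If the defect is compact, the left side is $o(n^{q/2})$ for each fixed $t$.
\end{lemma}

\begin{proof}
The function $\Phi_n(\cdot,y)$ is the image of $H(P_2/n)(\cdot,y)$ under $T_n$. By Proposition~\ref{prop:loc},
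$$\|\Phi_n(\cdot,y)\|_2^2\ls n^q,\qquad\|\Phi_n(\cdot,y)\|_p^p\ls\Lambda_p(n)^pn^{q(p-1)}.$$
Using $T_n^*$, we also get $\|\Phi_n(x,\cdot)\|_2^2\ls n^q$. On the set in \eqref{eq:sparse} we have $|\Phi_n|^2\le(\delta n^q)^{2-p}|\Phi_n|^p$. This proves (a).

A comparison of matrix entries gives
\begin{equation}\label{eq:duhamel}
e^{itP_1}Te^{-itP_2}-T=i\int_0^te^{isP_1}\mathcal De^{-isP_2}\,ds.
\end{equation}
Hence $\|e^{itP_1}T-Te^{itP_2}\|\ls|t|$, and (b) follows by Fourier inversion. By \eqref{eq:duhamel}, the left side in (c) is at most
$$|t|\,\|h(P_1/n)\|_\HS\,\|\mathcal Dh(P_2/n)\|\ls|t|n^{q/2}\|\mathcal Dh(P_2/n)\|.$$
The self-adjoint operators $h(P_2/n)$ tend strongly to $0$. So the last norm tends to $0$ if $\mathcal D$ is compact.
\end{proof}

The estimate \eqref{eq:sparse} expresses the familiar fact that a unitary matrix which is bounded on $\ell^p$ has large entries. It says that $\omega_n$ lives mostly on a set of volume $O(n^{-q})$ when $\Lambda_p(n)$ is bounded. The next lemma shows that many pairs of points of this set have equal distances in the two manifolds. For $0<\tau<r_0/4$, let
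$$e_\tau(z,z')=\min_{\tau\le t\le2\tau}\max\big(|t-d_1(x,x')|,\ |t-d_2(y,y')|\big).$$

\begin{lemma}\label{lem:key}
Let $\chi:Z\to[0,1]$ be continuous and $\delta>0$. Then
\begin{equation}\label{eq:key}
\int\chi\,d\omega_n\le c\big(\tau+\delta^{1-p/2}\Lambda_p(n)^{p/2}\big)+\frac{c_\tau}{\delta^2}\iint\frac{\chi(z)\,d\omega_n(z)\,d\omega_n(z')}{(1+ne_\tau(z,z'))^2},
\end{equation}
where $c$ and $c_\tau$ do not depend on $n,\delta,\chi$, and $c$ does not depend on $\tau$.
\end{lemma}

\begin{proof}
In this proof only, let $W_{m,t}=e^{itP_m}H(P_m/n)$. Let $U_t$ be the contraction on $L^2(Z)$ with kernel $W_{1,t}(x,x')\overline{W_{2,t}(y,y')}$. Then $U_t\Phi_n$ is the kernel of $e^{itP_1}T_ne^{-itP_2}$, so $\|U_tK_n-K_n\|_2\ls|t|$ by Lemma~\ref{lem:basic}(c).

Let $V$ equal $K_n$ where $|K_n|\ge\delta n^{q/2}$, and $0$ elsewhere. Then
$$\|K_n-V\|_2\ls\delta^{1-p/2}\Lambda_p(n)^{p/2},\qquad|V|\le\delta^{-1}n^{-q/2}|K_n|^2.$$
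Since $\|V\|_2\le\|K_n\|_2\ls1$, we obtain for $\tau\le t\le2\tau$ that
$$\int\chi\,d\omega_n=\langle K_n,\chi K_n\rangle\le c\big(\tau+\delta^{1-p/2}\Lambda_p(n)^{p/2}\big)+|\langle U_tV,\chi V\rangle|.$$
We average over $t\in[\tau,2\tau]$. For each such $t$, one of the numbers $|t-d_1(x,x')|$, $|t-d_2(y,y')|$ is at least $e_\tau(z,z')$. Therefore Proposition~\ref{prop:wave} gives
$$\int_\tau^{2\tau}|W_{1,t}(x,x')W_{2,t}(y,y')|\,dt\ls_\tau\frac{n^{q+1}}{(1+ne_\tau)^2}\int_\RR\frac{dt}{(1+n|t|)^2}\ls\frac{n^q}{(1+ne_\tau)^2}.$$
Together with the pointwise bound on $V$, this proves \eqref{eq:key}.
\end{proof}

Next we pass to the limit in phase space. The terminology about symbols is explained in Appendix~\ref{app:semi}.

\begin{lemma}\label{lem:limit}
Every sequence of values $n\to\infty$ has a subsequence for which there is a finite, compactly supported measure $\nu$ on $(T\XX_1\setminus0)\times(T\XX_2\setminus0)$ with the following properties.\\
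{\rm(a)} If $X_n$ and $Y_n$ have symbols $a$ on $\XX_1$ and $b$ on $\XX_2$, then
\begin{equation}\label{eq:nu}
n^{-q}\tr(T_n^*X_nT_nY_n)\to\int a(x,\xi)b(y,\eta)\,d\nu,\qquad n^{-q}\|X_nT_nY_n\|_\HS^2\to\int|a|^2|b|^2\,d\nu.
\end{equation}
{\rm(b)} We have $|\xi|=|\eta|$ on the support of $\nu$. The marginals of $\nu$ have densities $\sim h(|\xi|)^4$ and $\sim h(|\eta|)^4$ with respect to the Liouville measures.\\
{\rm(c)} The measures $\omega_n$ converge weakly to the projection $\omega$ of $\nu$ to $Z$. In particular, the marginals of $\omega$ have densities $\sim1$.\\
{\rm(d)} If the defect is compact, then $\nu$ is invariant under $G_1^t\times G_2^t$.
\end{lemma}

\begin{proof}
Let $\nu$ be a semiclassical measure of the bounded sequence $K_n\in L^2(Z)$, with the sign of $\eta$ reversed. Since $T_n=H(P_1/n)T_nH(P_2/n)$, it is carried by the set where $H(|\xi|)H(|\eta|)=1$. The first limit in \eqref{eq:nu} is (S4). The second is the first applied to $X_n^*X_n$ and $Y_nY_n^*$. To prove the convergence in (c), take $X_n=\chi_1H(P_1/n)$ and $Y_n=H(P_2/n)\chi_2$, with $\chi_m$ smooth on $\XX_m$.

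Let $\beta\in C_c^\infty(0,\infty)$. Lemma~\ref{lem:basic}(b) gives $\|\beta(P_1/n)T_n-T_n\beta(P_2/n)\|_\HS=o(n^{q/2})$. Hence $\int|\beta(|\xi|)-\beta(|\eta|)|^2d\nu=0$, and so $|\xi|=|\eta|$ on the support. The same lemma gives $\|T_n-Th(P_2/n)^2\|\to0$. As $T$ is invertible, (S2) shows that
$$\int|b|^2d\nu=\lim n^{-q}\|Th(P_2/n)^2\Op_n(b)\|_\HS^2\sim\int h(|\eta|)^4|b|^2\,dy\,d\eta.$$
The other marginal is treated using $T^*$. This proves (b).

If the defect is compact, Lemma~\ref{lem:basic}(c) allows us to replace $T_n$ by $e^{-itP_1}T_ne^{itP_2}$ in the first limit in \eqref{eq:nu}. By (S3), this replaces $a,b$ by $a\circ G_1^t$, $b\circ G_2^t$. This proves (d).
\end{proof}

In the next four lemmas, $T$ is $p$-stable. We fix a sequence of values of $n$ along which $\Lambda_p(n)\ls1$ and Lemma~\ref{lem:limit} holds. A \emph{sheet} is the graph $\{(F(y),y)\}$ of a smooth map $F$ from a ball in $\XX_2$ of radius less than $r_0$ into $\XX_1$.

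\begin{lemma}\label{lem:sheets}
There are countably many sheets, given by maps $F_i$, with the following property. For $\omega$-almost every $(x,y)$, there is $i$ such that $x=F_i(y)$ and $F_i^*g_1-g_2$ vanishes to infinite order at $y$. If both manifolds are analytic, the $F_i$ can be chosen analytic. Moreover, statement {\rm(a)} of Theorem~\ref{theo:main} holds.
\end{lemma}

\begin{proof}
In this proof only, let
$$\Sigma=\{(z,z'):0<d_1(x,x')=d_2(y,y')<r_0\},\qquad\Sigma_z=\{z':(z,z')\in\Sigma\}.$$

\emph{Step 1: $\omega(\Sigma_z)>0$ for almost every $z$.} In \eqref{eq:key}, bound $(1+ne_\tau)^{-2}$ by $(1+Ne_\tau)^{-2}$ for $n\ge N$. Let $n\to\infty$, and then $N\to\infty$. Since $\{e_\tau=0\}\subset\Sigma$, we get
$$\int\chi\,d\omega\le c(\tau+\delta^{1-p/2})+c_\tau\delta^{-2}\int\chi(z)\,\omega(\Sigma_z)\,d\omega(z).$$
By approximation in $L^1(\omega)$, we may take $\chi$ to be the indicator function of $\{z:\omega(\Sigma_z)=0\}$. The last integral then vanishes. Now let $\tau,\delta\to0$.

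\emph{Step 2: $\omega$ is carried by countably many sheets.} In the analytic case we admit only analytic sheets. Choose a countable union of sheets of maximal measure, and suppose that its complement $E$ has positive measure.

For $(z,z')\in\Sigma$, consider the unit vectors
$$\xi(z,z')=\nabla_xd_1(x,x'),\qquad\eta(z,z')=\nabla_yd_2(y,y').$$
Fix $z$ and a proper subspace $V$ of $T_x\XX_1$. If $\xi(z,z')\in V$, then $x'$ lies in the null set $\exp_xV$. So such points $z'$ form an $\omega$-null set. By induction, the vectors $\xi(z,z_1'),\dots,\xi(z,z_q')$ are independent for almost every $(z_1',\dots,z_q')\in\Sigma_z^q$.

By Step 1 and Fubini's theorem, we can therefore fix $z_1',\dots,z_q'$ such that the conditions
$$(z,z_l')\in\Sigma\quad(1\le l\le q),\qquad\xi(z,z_1'),\dots,\xi(z,z_q')\text{ are independent},$$
hold for all $z$ in a subset of $E$ of positive measure. Near any such $z$, the implicit function theorem shows that the $q$ equations $d_1(x,x_l')=d_2(y,y_l')$ define a sheet. This sheet is analytic if the metrics are. Countably many of these sheets cover the subset, which contradicts maximality.

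\emph{Step 3: the sheets are isometric.} Let $F_i$ be the maps obtained in Step 2. The function
$$(y,y')\mapsto d_1(F_i(y),F_l(y'))-d_2(y,y')$$
is smooth where both distances lie in $(0,r_0)$. The gradient of a smooth function vanishes at Lebesgue almost every zero of the function. Since the marginals of $\omega$ are absolutely continuous, it follows that for almost every $z$ on the $i$-th sheet,
$$dF_i(y)^*\xi(z,z')=\eta(z,z')\qquad\text{for $\omega$-almost every }z'\in\Sigma_z.$$
Fix such a $z$ with $\omega(\Sigma_z)>0$, and put $L=dF_i(y)^*$. The points $y'$ which occur here do not form a null set. So the image of the unit sphere under $L$ contains a subset of the unit sphere of positive surface measure. Hence $L$ is invertible, and the quadratic form $|L^{-1}\eta|^2-|\eta|^2$ vanishes on a cone of positive measure. It is therefore zero, which means that $F_i^*g_1=g_2$ at $y$. Applying the fact about gradients repeatedly, we see that $F_i^*g_1-g_2$ vanishes to infinite order at almost every such $y$.

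At these points $dF_i(y)$ is a formal isometry. Thus the support of $\omega$ consists of formally isometric pairs. The support is compact, and by Lemma~\ref{lem:limit}(c) it projects onto both manifolds.
\end{proof}

Let $\widetilde\XX$ be the universal covering of $\XX_2$, and let $\Gamma$ be its group of deck transformations. We lift $\nu$ to a $\Gamma$-invariant measure $\widetilde\nu$ on $T\XX_1\times T\widetilde\XX$.

\begin{lemma}\label{lem:analytic}
If one of the manifolds is analytic, then both are. In this case there is a nonempty countable family $\FF$ of Riemannian coverings $F:\widetilde\XX\to\XX_1$, closed under $F\mapsto F\circ\sigma$ for $\sigma\in\Gamma$, such that $\widetilde\nu$-almost every $(x,\xi,y,\eta)$ satisfies $x=F(y)$ for some $F\in\FF$.
\end{lemma}

\begin{proof}
Let $R(t)$ be the array of curvature components in a parallel orthonormal frame along a unit speed geodesic. The entries of $R^{(k)}(t)$ are components of $\nabla^kR$. On the analytic manifold, compactness gives $|R^{(k)}(t)|\le c^{k+1}k!$ for all geodesics and frames. By the last statement of Lemma~\ref{lem:sheets}, the same bound holds on the other manifold. So $R(t)$ is analytic in $t$ on both.

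Geodesics and frames which correspond under a formal isometry $O$ give the same Taylor series, and hence the same function $R(t)$. By Cartan's theorem \cite[Chapter~8, Theorem~2.1]{docarmo}, $\exp_x\circ O\circ\exp_y^{-1}$ is an isometry near $y$. These maps transport an analytic atlas to the other manifold, because local isometries of an analytic manifold are analytic.

We now apply Lemma~\ref{lem:sheets} with analytic maps $F_i$. Discard those for which $F_i^*g_1-g_2$ has no zero of infinite order. The remaining maps are local isometries, and their sheets carry $\omega$. A local isometry from a connected open subset of a simply connected analytic Riemannian manifold into a complete analytic one extends to the whole manifold \cite[Chapter~VI, Section~6]{kn}. So every lift of $F_i$ to a ball in $\widetilde\XX$ extends to a local isometry $\widetilde\XX\to\XX_1$. This is a covering, since $\widetilde\XX$ is complete. Let $\FF$ consist of all these extensions.
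\end{proof}

\begin{lemma}\label{lem:weights}
Suppose that the manifolds are analytic and the defect is compact. Then there are Borel functions $w_F\ge0$ on $T\widetilde\XX$ such that
\begin{equation}\label{eq:decomp}
\int\psi\,d\widetilde\nu=\sum_{F\in\FF}\int\psi(dF(v),v)\,w_F(v)\,dv
\end{equation}
for all Borel $\psi\ge0$, where $dv$ is the Liouville measure. For each $t\in\RR$ and $\sigma\in\Gamma$, we have almost everywhere
\begin{equation}\label{eq:weights}
\sum_Fw_F(v)\sim h(|v|)^4,\qquad w_{F\circ\sigma}(v)=w_F(d\sigma(v)),\qquad w_F(G^tv)=w_F(v).
\end{equation}
\end{lemma}

\begin{proof}
A point $(x,\xi,y,\eta)$ determines unit speed geodesics $x(t)$ and $y(t)$. By Lemma~\ref{lem:limit}(d), Lemma~\ref{lem:analytic} and Fubini's theorem, for $\widetilde\nu$-almost every point we have $x(t)\in\{F(y(t)):F\in\FF\}$ for almost every $t$. Hence there is one $F$ for which the geodesics $x(t)$ and $F(y(t))$ agree at uncountably many times. At an accumulation point of these times they have the same position and velocity, so they coincide. Since $|\xi|=|\eta|$, we get $(x,\xi)=dF(y,\eta)$.

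Thus $\widetilde\nu$ is carried by the graphs of the maps $dF$. Distinct members of $\FF$ agree only on a null set, since they are analytic. So these graphs are disjoint up to $\widetilde\nu$-null sets. Let $w_F$ be the density of the projection to $T\widetilde\XX$ of the part of $\widetilde\nu$ on the graph of $dF$. The relations \eqref{eq:weights} follow from Lemma~\ref{lem:limit}(b), the $\Gamma$-invariance, and Lemma~\ref{lem:limit}(d), respectively.
\end{proof}

We fix a $\Gamma$-invariant Borel set $\mathcal R\subset T\widetilde\XX\setminus0$ of full measure such that every $v=(y,\eta)\in\mathcal R$ has the following properties: it is a Lebesgue point of every $w_F$; the points $F(y)$, $F\in\FF$, are distinct; and the first two relations in \eqref{eq:weights} hold at $v$.

The next lemma is our second use of $p$-stability. It shows that different directions at one point cannot keep using different coverings. The mechanism is the one behind Pitt's theorem that bounded operators from $\ell^2$ to $\ell^p$ are compact.

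\begin{lemma}\label{lem:tight}
Under the assumptions of Lemma~\ref{lem:weights}, let $(y,\eta_1),\dots,(y,\eta_J)\in\mathcal R$. Then
\begin{equation}\label{eq:pitt}
\sum_{F\in\FF}\max_{1\le j\le J}w_F(y,\eta_j)\ls J^{p/2}.
\end{equation}
Consequently, for every $y\in\widetilde\XX$ and $\beta>0$, there is a finite set $\FF_y\subset\FF$ such that
\begin{equation}\label{eq:tight}
\sum_{F\notin\FF_y}w_F(y,\eta)\le\beta\qquad\text{whenever }(y,\eta)\in\mathcal R.
\end{equation}
\end{lemma}

\begin{proof}
Take distinct $F_1,\dots,F_M\in\FF$, and indices $j(1),\dots,j(M)\in\{1,\dots,J\}$. Choose a normal coordinate ball $B$ about $y$ which embeds in $\XX_2$, on which the volume density lies in $[1/2,2]$, and which the maps $F_i$ embed as pairwise disjoint balls $B_i\subset\XX_1$. We use the same coordinates on all these balls. None of the implied constants below depends on these choices, or on $J$ or $\epsilon$.

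Fix a nonzero smooth $\psi:\RR^q\to[0,1]$ supported on the unit ball, with inverse Fourier transform $\check\psi$. Let $\theta:B\to[0,1]$ be smooth, compactly supported, and equal to $1$ near $0$. For small $\epsilon>0$, put $L=(n\epsilon)^q$ and
$$f_{j,v}(u)=\theta(u)\,L\,\check\psi(n\epsilon(u-v))\,e^{in\eta_j\cdot(u-v)}\,\psi(v/\epsilon),\qquad Y_jf=\int f_{j,v}\,f(v)\,dv.$$
The operator $Y_j$ on $\XX_2$ has symbol $b_j(u,\eta)=\psi(u/\epsilon)\psi((\eta-\eta_j)/\epsilon)$. Let $X_i$ be the operator on $\XX_1$ given in the coordinates of $B_i$ by the same formula as $Y_{j(i)}$. By \eqref{eq:nu}, \eqref{eq:decomp} and the Lebesgue point property,
\begin{equation}\label{eq:lower}
\lim_n n^{-q}\|X_iT_nY_{j(i)}\|_\HS^2\ge\int b_{j(i)}^4\,w_{F_i}=\epsilon^{2q}\big(\|\psi\|_4^8\,w_{F_i}(y,\eta_{j(i)})+o(1)\big)
\end{equation}
as $\epsilon\to0$.

We now bound the left side from above. The modulus $|f_{j,v}|$ does not depend on $j$, and $\|f_{j,v}\|_r\ls L^{1-1/r}$ for $r=p,2$. Applying $T_n$ to $\sum_j\pm f_{j,v}$ and using Khintchine's inequality, we obtain
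\begin{equation}\label{eq:khintchine}
\int_{\XX_1}\Big(\sum_j|T_nf_{j,v}|^2\Big)^{p/2}d\mu_1\ls\int_{\XX_2}\Big(\sum_j|f_{j,v}|^2\Big)^{p/2}d\mu_2\ls J^{p/2}L^{p-1}.
\end{equation}
Young's inequality gives $\|X_if\|_2\ls L^{1/p-1/2}\|f\|_{L^p(B_i)}$. Put $m_i(v)=\|X_iT_nf_{j(i),v}\|_2$. Since the balls $B_i$ are disjoint, \eqref{eq:khintchine} implies
$$\sum_im_i(v)^p\ls L^{1-p/2}\sum_i\int_{B_i}|T_nf_{j(i),v}|^p\,d\mu_1\ls(JL)^{p/2}.$$
Also $m_i(v)\ls L^{1/2}$, because $X_i$ and $T_n$ are uniformly bounded on $L^2$. Hence $\sum_im_i(v)^2\ls LJ^{p/2}$. Integrating over $|v|\le\epsilon$, we get
$$n^{-q}\sum_i\|X_iT_nY_{j(i)}\|_\HS^2\ls\epsilon^{2q}J^{p/2}.$$
We compare this with \eqref{eq:lower} and let $\epsilon\to0$. The result is $\sum_iw_{F_i}(y,\eta_{j(i)})\ls J^{p/2}$, which proves \eqref{eq:pitt}.

Suppose that no finite set satisfies \eqref{eq:tight}. Then we can choose successively $(y,\eta_j)\in\mathcal R$ and pairwise disjoint finite sets $\mathcal A_j\subset\FF$ with $\sum_{F\in\mathcal A_j}w_F(y,\eta_j)>\beta$. By \eqref{eq:pitt}, $J\beta\ls J^{p/2}$ for every $J$. This is impossible, since $p<2$.
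\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:lifting}]
Statement (a) is contained in Lemma~\ref{lem:sheets}. For (c), we use only the symmetric statement (a), so we may suppose that $\mathcal S_2$ is an embedding. The components of $\mathcal S_m$ and $d\mathcal S_m$ are contractions of the tensors $\nabla^kR_m$. So a formal isometry $O$ from $y$ to $x$ satisfies
$$\mathcal S_1(x)=\mathcal S_2(y),\qquad d\mathcal S_1\circ O=d\mathcal S_2.$$
By (a), the map $\mathcal S_2^{-1}\circ\mathcal S_1$ is defined and smooth on all of $\XX_1$, and its differential at $x$ is $O^{-1}$. It is thus a Riemannian covering. Since the volumes are equal, it is an isometry.

If one manifold is analytic, Lemma~\ref{lem:analytic} shows that both are, and that $\widetilde\XX$ is also the universal covering of $\XX_1$. Assume now that the defect is compact. Choose $c_0>0$ such that $\sum_Fw_F(v)\ge c_0$ for $v\in\mathcal R$ with $1\le|v|\le2$. Take the sets $\FF_y$ of Lemma~\ref{lem:tight} with $\beta=c_0/3$.

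By Fubini's theorem, we can fix $y\in\widetilde\XX$ such that for almost every $(t,v)\in(0,\infty)\times T_y\widetilde\XX$ with $1\le|v|\le2$,
\begin{equation}\label{eq:good}
v\in\mathcal R,\qquad G^tv\in\mathcal R,\qquad w_F(G^tv)=w_F(v)\quad\text{for all }F\in\FF.
\end{equation}
The map $\exp_y$ is onto and takes null sets to null sets. So the base points $\exp_y(tv/|v|)$ of these vectors $G^tv$ form a set of full measure in $\widetilde\XX$. As $\Gamma$ is countable, this set contains a whole orbit $\Gamma y'$.

Let $\sigma\in\Gamma$. There is a pair $(t,v)$ as in \eqref{eq:good} with $G^tv=d\sigma(v')$, where $v'\in\mathcal R$ is based at $y'$. Then $w_F(v)=w_{F\circ\sigma}(v')$ for every $F$. These numbers have sum at least $c_0$. The terms with $F\notin\FF_y$ contribute at most $c_0/3$, and so do the terms with $F\circ\sigma\notin\FF_{y'}$. Hence some $F\in\FF_y$ satisfies $F\circ\sigma\in\FF_{y'}$. We have shown that
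$$\Gamma=\bigcup_{F\in\FF_y}\ \bigcup_{F'\in\FF_{y'}}\{\sigma:F\circ\sigma=F'\}.$$
Each nonempty set on the right is a coset of the subgroup $\Gamma_F=\{\sigma:F\circ\sigma=F\}$. By a lemma of B.~H.~Neumann \cite{neumann}, if a group is a union of finitely many cosets of subgroups, then one of these subgroups has finite index. For such an $F$, the manifold $\Gamma_F\backslash\widetilde\XX$ is compact and covers both $\XX_1$ and $\XX_2$.
\end{proof}

For Theorem~\ref{theo:main} we need two more lemmas.

\begin{lemma}\label{lem:dim}
If \eqref{eq:transplant} holds for manifolds of dimensions $q_1,q_2$, then $q_1=q_2$.
\end{lemma}

\begin{proof}
In this proof only, rescale the metrics so that $\lambda_{m,k}^{q_m}/k\to1$. Let $T$ be the transplantation operator. For large $N$, put $Q_m=P_m^{q_m}/N$ and $K=h(Q_1)Th(Q_2)$. Then $\|K\|_\HS^2\sim N$.

Let the kernel of $V$ equal $K(x,y)$ where $|K(x,y)|\ge\delta N$, and $0$ elsewhere. We repeat the proof of Lemma~\ref{lem:basic}(a), using $n=N^{1/q_m}$ on $\XX_m$. It gives $\|K-V\|_\HS^2\ls\delta^{2-p}N$. Since $|V|\le|K|^2/(\delta N)$, it also gives
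\begin{equation}\label{eq:schur}
\int|V(x,y)|\,d\mu_1(x)\ls1/\delta,\qquad\int|V(x,y)|\,d\mu_2(y)\ls1/\delta.
\end{equation}

For fixed $s\ge1$, let $b(u)=H(u)\exp(isu^{2/q_2})$. The operator $b(Q_1)Kb(Q_2)^*-K$ is diagonal. It has $O(N)$ nonzero entries, and they tend uniformly to $0$. Hence we can fix $\delta$, independently of $s$, so that for large $N$,
$$N\ls\big|\tr\big(V^*b(Q_1)Vb(Q_2)^*\big)\big|\ls\sup_{y,y'}|b(Q_2)(y,y')|\iint|b(Q_1)(x,x')|\,d\mu_1(x)\,d\mu_1(x').$$
The second inequality uses \eqref{eq:schur}.

Let $B_m$ be the inverse Fourier transform of $b(|\xi|^{q_m})$ on $\RR^{q_m}$. Letting $N\to\infty$ and using (S5) and Proposition~\ref{prop:loc}, we get $1\ls\|B_2\|_\infty\|B_1\|_1$. The function $B_2$ is the convolution of a fixed Schwartz function with the free Schr\"odinger kernel, so $\|B_2\|_\infty\ls s^{-q_2/2}$. The derivatives of order $l$ of $b(|\xi|^{q_1})$ are $O(s^l)$. The Cauchy--Schwarz inequality and Plancherel's theorem therefore give
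$$\|B_1\|_1\le\big\|(1+|u|/s)^{-q_1}\big\|_2\,\big\|(1+|u|/s)^{q_1}B_1\big\|_2\ls s^{q_1/2}.$$
Letting $s\to\infty$, we obtain $q_1\ge q_2$. The properties of $K$ and $V$ that we used are symmetric in the two manifolds, so also $q_2\ge q_1$.
\end{proof}

The following fact is known (cf.\ \cite{sv}); we include the short proof.

\begin{lemma}\label{lem:periodic}
Let $\XX$ be analytic, with $q\ge2$ and a noncompact universal covering. Then the periodic points of $G^t$ have measure zero in the unit sphere bundle.
\end{lemma}

\begin{proof}
The analytic set $\{(t,v):t>0,\ |v|=1,\ G^tv=v\}$ is a countable union of submanifolds. Suppose that its projection to the sphere bundle has positive measure. By Sard's theorem, there is a smooth function $t(v)>0$ on an open set with $G^{t(v)}v=v$. Differentiate this identity and apply the contact form, which is invariant and equals $1$ on the generator of the flow. The result is $dt=0$. So some $G^{t_0}$, $t_0>0$, is the identity on an open set, and hence everywhere by analyticity.

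In the universal covering, the point $\exp_y(t_0v)$ then lies in a discrete fiber and depends continuously on the unit vector $v$. So it is constant. Thus no geodesic from $y$ minimizes beyond $t_0$, and the covering is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
The dimensions are equal by Lemma~\ref{lem:dim}. If $q=1$, the manifolds are circles of the same length. Let $q\ge2$. The transplantation operator has bounded defect by Example~\ref{ex:transplant}, and is $p$-stable by Remark~\ref{rem:stable}. So Theorem~\ref{theo:lifting} gives (a) and (c).

In case (b), it shows that both manifolds are analytic and have the same universal covering. If this covering is compact, it is a common finite covering. Otherwise the defect is compact, by Lemma~\ref{lem:periodic} and Example~\ref{ex:transplant}, and the last statement of Theorem~\ref{theo:lifting} applies.
\end{proof}

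\begin{proof}[Proof of Theorem~\ref{theo:loss}]
The last statement follows from the first by Remark~\ref{rem:stable}. Suppose that the first fails. Then $\Lambda_p(n)\le n^{o(1)}$ along a sequence, for which we may assume Lemma~\ref{lem:limit}. We give a quantitative form of the proof of Lemma~\ref{lem:sheets}.

In this proof only, a quantity is called \emph{moderate} if it is at most $n^{o(1)}$, \emph{substantial} if it is at least $n^{-o(1)}$, and \emph{tiny} if it is $O(n^{-c})$ for some $c>0$. These bounds are uniform in the points concerned. We will use the following observation.

\smallskip
$(*)$ \emph{Let $\varphi$ be a real function with moderate second derivatives on a convex open set of bounded diameter. If $\varphi$ is tiny on a subset $E$, then $\nabla\varphi$ is tiny on $E$ outside a set of tiny measure.}
\smallskip

To see this, let $|\varphi|\le\zeta^3$ on $E$, where $\zeta=n^{-c}$, and let $M\ge1$ bound the second derivatives. Cut each segment parallel to the $l$-th axis into $O(M/\zeta)$ intervals of length at most $\zeta/(2M)$. If $|\partial_l\varphi|\ge\zeta$ somewhere on an interval, then $|\partial_l\varphi|\ge\zeta/2$ throughout, and the interval meets $E$ in measure at most $4\zeta^2$. So $E\cap\{|\partial_l\varphi|\ge\zeta\}$ has measure $O(M\zeta)$. This proves $(*)$.

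\emph{Step 1.} We have $\omega_n(Z)\gs1$. Apply \eqref{eq:key} with $\chi=1$, a small fixed $\tau$, and a small substantial $\delta$. It shows that $\Sigma^n=\{e_\tau\le n^{-1/2}\}$ has substantial measure with respect to $\omega_n\otimes\omega_n$.

\emph{Step 2.} Suppose that $\Sigma^n\cap(Z\times E')$ has substantial measure. We find a set $E$ such that $\Sigma^n\cap(E\times E')$ has substantial measure and $d_1(x,F(y))$ is tiny on $E$. Here $F$ is a map on a ball, with moderate derivatives of each order.

For some substantial $\alpha\le1$, the set $E_0=\{z:\omega_n(\Sigma_z^n\cap E')\ge\alpha\}$ has substantial measure. For fixed $z$, the points $z'\in\Sigma_z^n$ for which $\nabla_xd_1(x,x')$ is within $\beta$ of a given proper subspace have measure $O(\beta)$, by Lemma~\ref{lem:basic}(a). Let $\beta$ be a small constant multiple of $\alpha$, and choose $z_1',\dots,z_q'\in\Sigma_z^n$ successively. For $z\in E_0$, the tuples for which
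$$\big|\det\big(\nabla_xd_1(x,x_l')\big)_{l=1}^q\big|\ge\beta^q$$
have measure at least $(\alpha/2)^q$. By Fubini's theorem, one tuple serves for all $z$ in a set $E_1\subset E_0$ of substantial measure.

Put $\Psi_1(x)=(d_1(x,x_l'))_l$ and $\Psi_2(y)=(d_2(y,y_l'))_l$. Then $\Psi_1(x)-\Psi_2(y)$ is tiny on $E_1$, and near $E_1$ these maps have bounded derivatives of each order. Let $(x_0,y_0)\in E_1$. By the inverse function theorem, $\Psi_1$ is a diffeomorphism of the ball of radius $c_1\beta^q$ about $x_0$ onto a set containing the ball of radius $c_2\beta^{2q}$ about $\Psi_1(x_0)$. Its inverse has moderate derivatives of each order. So $F=\Psi_1^{-1}\circ\Psi_2$ is defined on the ball of radius $c_3\beta^{2q}$ about $y_0$. Moreover, $d_1(x,F(y))$ is tiny on the part $E$ of $E_1$ within distance $c_3\beta^{2q}$ of $(x_0,y_0)$. Here $c_1,c_2,c_3$ are positive constants, which we take small compared with $\tau$. A moderate number of such parts cover $E_1$, so one of them has substantial measure. Since it lies in $E_0$, it has the required property.

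\emph{Step 3.} Apply Step 2 with $E'=Z$, and then once more with the roles of $z$ and $z'$ exchanged. We obtain maps $F,F'$ such that
$$\varphi(y,y')=d_1(F(y),F'(y'))-d_2(y,y')$$
is tiny on a set of substantial Lebesgue measure; here we use the bound on the marginals again. On the product of the two balls both distances lie in $[\tau/2,3\tau]$, so $\varphi$ has moderate derivatives.

We apply $(*)$ in normal coordinates, and then Fubini's theorem. For $y$ in a set of substantial measure, $L=dF(y)^*$ has the following property: for $\eta$ in a subset of the unit sphere of substantial measure, there is a unit vector $\xi$ such that $L\xi-\eta$ is tiny. Some $q$ of these vectors $\eta$ have substantial determinant, so $L$ has a moderate inverse. Hence the quadratic form $|L^{-1}\eta|^2-|\eta|^2$ is tiny on a subset of the unit ball of substantial measure. Applying $(*)$ twice, we find that its coefficients are tiny. Thus $F^*g_1-g_2$ is tiny on a set of substantial measure.

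Fix $k$. Applying $(*)$ a further $k+2$ times, we find a point $y_n$ at which all derivatives of $F^*g_1-g_2$ of order at most $k+2$ are tiny. A limit point of $dF(y_n)$ is a linear isometry which carries $\nabla^lR_2$ to $\nabla^lR_1$ for $l\le k$. A limit point of these isometries as $k\to\infty$ is a formal isometry, contrary to the hypothesis.
\end{proof}

\appendix
\section{Appendix}

\subsection{Spectral asymptotics and semiclassical calculus}\label{app:semi}

H\"ormander's form of the Weyl law \cite{hormander68} is equivalent to
\begin{equation}\label{eq:weyl}
\lambda_k=c_q\,(k/\mu(\XX))^{1/q}+O(1),
\end{equation}
where $c_q$ depends only on $q$. By the theorem of Duistermaat and Guillemin \cite{dg}, the remainder is $o(1)$ if the periodic points of the geodesic flow have measure zero.

For a compactly supported smooth function $a$ on $T^*\XX$, let $\Op_n(a)$ be its semiclassical quantization with parameter $1/n$. We say that a sequence $X_n$ \emph{has symbol} $a$ if $\|X_n-\Op_n(a)\|\to0$. We use the following standard facts \cite[Chapters~4, 5, 14 and 15]{zworski}. Here $\beta\in C_c^\infty(0,\infty)$.

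\begin{enumerate}
\item[(S1)] Symbols multiply under composition, and under multiplication by smooth functions. They are conjugated under taking adjoints, and may be computed in local coordinates. The operator $\beta(P/n)$ has symbol $\beta(|\xi|)$.
\item[(S2)] $(2\pi/n)^q\|\beta(P/n)\Op_n(a)\|_\HS^2\to\int|\beta(|\xi|)a(x,\xi)|^2\,dx\,d\xi$.
\item[(S3)] (Egorov's theorem.) If $X_n$ has symbol $a$ supported away from the zero section, then $e^{itP}X_ne^{-itP}$ has symbol $a\circ G^t$.
\item[(S4)] Every bounded sequence $u_n\in L^2(Z)$ has a subsequence for which $\langle\Op_n(c)u_n,u_n\rangle\to\int c\,d\nu$ for all $c\in C_c^\infty(T^*Z)$. Here $\nu$ is a finite positive measure, called a semiclassical measure. If $X_n,Y_n$ have symbols $a,b$, then the map $S\mapsto X_nSY_n$, acting on kernels $S\in L^2(Z)$, has symbol $a(x,\xi)b(y,-\eta)$.
\item[(S5)] If $B(|u|)=(2\pi)^{-q}\int_{\RR^q}\beta(|\xi|)e^{iu\cdot\xi}\,d\xi$, then $n^{-q}\beta(P/n)(x,x')-B(nd(x,x'))\to0$ uniformly.
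\end{enumerate}

\subsection{The wave kernel}\label{app:wave}

Let $\chi_+^a(u)=u_+^a/\Gamma(a+1)$, continued analytically in $a$. The Hadamard parametrix (\cite[Section~17.4]{hormander3}, \cite{berard77}) states that for positive $s$ less than the injectivity radius, the kernel of $\cos(sP)$ is the sum of a $C^2$ function and finitely many terms
$$u_j(x,x')\,s\,\chi_+^{j-(q+1)/2}\big(s^2-d(x,x')^2\big),\qquad j\ge0,$$
with $u_j$ smooth. To obtain Proposition~\ref{prop:wave}, write
$$e^{itP}H(P/n)=\frac n\pi\int_\RR\widehat H(n(s-t))\cos(sP)\,ds.$$
Insert a cutoff in $s$ which is supported on $[\tau/2,3\tau]$ and equals $1$ near $[\tau,2\tau]$. This changes the kernel by $O(n^{-2})$. All moments of $\widehat H$ vanish, so the $C^2$ remainder contributes $O(n^{-2})$. So do the other terms if $d=d(x,x')\notin[\tau/4,4\tau]$.

For the remaining values of $d$, use $\chi_+^a(s^2-d^2)=(s+d)^a\chi_+^a(s-d)$. After the cutoff, each term has Fourier transform $e^{-i\rho d}c(\rho)$ in $s$, where $c$ is a symbol of order at most $(q-1)/2$. Its contribution is
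$$\frac1\pi\int H(\rho/n)\,c(\rho)\,e^{i\rho(t-d)}\,d\rho.$$
The trivial bound and two integrations by parts give the required estimate.

\subsection{Generic metrics}\label{app:generic}

Let $q\ge2$. Separation by curvature is an open condition, since embeddings form an open set. To prove density, consider the map from the $(4q+3)$-jet of $g$ at a point to the $1$-jet of $\mathcal S$ at that point. Under the variation $e^{2\epsilon u}g$, the derivative of $\Delta^js$ is $2(q-1)\Delta^{j+1}u$ plus terms of lower order in $u$. In normal coordinates take $u=|x|^{2j+2}$ and $u=x_l|x|^{2j+2}$, for $0\le j\le2q$ and $1\le l\le q$. The resulting derivatives form a block triangular matrix with invertible diagonal blocks. So the map is a submersion.

The condition that $d\mathcal S$ is not injective has codimension $q+2>q$. The condition $\mathcal S(x)=\mathcal S(x')$ has codimension $2q+1>2q$. By the jet and multijet transversality theorems \cite[Chapter~II, Section~4]{gg}, $\mathcal S$ is an injective immersion for a dense set of metrics.

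\end{document}
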